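# How Much Heterogeneity Is Enough? The Limits of Specification-robust Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that at least one of several covariate adjustments is valid, but we do not know which. Ghosh and Rothenhäusler (2025) obtain root-$n$ inference by moving to a reweighted population on which all the adjustments agree. Their uniform guarantee needs the conditional disagreement to take both signs by a fixed margin $\zeta$. We let this margin shrink and study the shortest uniformly valid confidence interval over all procedures that reweight the shared covariates, however the weights depend on the data.

We consider bounded outcomes, a fixed number of candidates, and known propensity scores with overlap. The conditional contrasts are $s$-Hölder in $d$ shared covariates, whose density is bounded above and below. Root-$n$ width is then attainable if and only if $\zeta\gtrsim n^{-s/(2s+d)}$. Below this threshold, the optimal width grows exponentially in $1/(n\zeta^{2+d/s})$ until it reaches the order $(n\log n)^{-s/(2s+d)}$. If the population must stay within KL divergence $\kappa$ of the original, with $\kappa$ between a large constant and $\log n$, the optimal width at $\zeta=0$ has order $(n\kappa)^{-s/(2s+d)}$. For two candidates and polynomially many equally likely strata with a common assignment mechanism, we find the exact constant in the exponent.

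***Keywords:*** Causal inference, covariate adjustment, data-adaptive estimand, minimax lower bound, reweighted population, weak heterogeneity.

## 1 Introduction

An observational study often admits several defensible adjustment sets, and the data cannot tell which of them removes confounding. If the candidates identify different values, an interval for the average treatment effect (ATE) that is valid under each of them cannot shrink to a point.

Ghosh and Rothenhäusler (2025), henceforth GR, respond by changing the population. They reweight the covariates $V$ common to all candidates until the adjusted estimands coincide. The common value is the ATE of the new population, and they estimate it at the rate $n^{-1/2}$. Their method relies on variation in $g(V)$, the vector of conditional disagreements between the candidates. For uniform validity, they assume that every projection of $g(V)$ exceeds a fixed level $\zeta>0$ with a fixed probability. They also assume that $g$ is estimated at the rate $o(n^{-1/4})$.

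The level $\zeta$ is small in an ordinary situation, namely when the candidates are good. Two valid adjustment sets have identical conditional contrasts, which forces $\zeta=0$. Two nearly valid sets force $\zeta$ to be small. One might hope that this is harmless, since there is little to reconcile and the analyst is free to choose the population.

We show that it is not harmless, and we determine the cost. Table 1 summarizes the answer.

| Difficulty $H$ | Any population | KL divergence at most a large constant |
|---|---|---|
| $H=O(1)$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $1\ll H\ll\log n$ | $n^{-1/2}e^{\Theta(H)}$ | $n^{-\gamma}$ |
| $H\gg\log n$, including $\zeta=0$ | $(n\log n)^{-\gamma}$ | $n^{-\gamma}$ |

*Table 1: Order of the optimal width in the model of Section 2, where $\gamma=s/(2s+d)$ and $H=1/(n\zeta^{2+d/s})$.*

The exponential arises as follows. Divide the covariate space into cells on which $g$ varies by about $\zeta$. The squared signal-to-noise ratio in a cell is then about $1/H$. When $H$ is large, the data are informative about the sign of $g$ only where its estimate lies about $\sqrt H$ standard errors from zero. Such cells make up a fraction $e^{-\Theta(H)}$ of the population. A procedure must either put substantial weight on them or leave the disagreement unresolved.

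**Our contributions**

- We prove lower and upper bounds that give Table 1 (Theorems 3.1 and 3.2). The lower bounds cover every data-dependent weighting of $V$ and every fixed family of distinct candidates with shared covariates, nested or not.
- For two candidates in a stratified design, we identify the constant in the exponent (Theorem 3.3). It is determined by the largest exponential tilt that GR's population can require.
- We give a sequential trimming procedure that attains these rates and has finite-sample coverage for the population it selects. It reaches root-$n$ width for every $s>0$, whereas a uniform fourth-root rate needs $s>d/2$.
- We show that selecting the population from the data is essential. With two candidates, GR's fixed target admits no uniformly valid root-$n$ interval once $\zeta\to0$ (Proposition 4.1).

These are worst-case statements. They do not contradict GR's theorems, which keep $\zeta$ fixed.

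### 1.1 Related work

**Inference under causal model uncertainty.** GR is the closest work. Their lower bound concerns identification on a given population, and does not address the cost of finding that population. Yang et al. (2024, 2026) construct tests and confidence sets that are valid when at least one candidate model is correct. Bhattacharya et al. (2026) weight candidates using testable restrictions. Zhao (2026) bounds the minimax length of intervals after causal discovery in linear Gaussian models. These papers keep the population fixed.

**Data-chosen populations.** Trimming (Crump et al., 2009) and data-adaptive target parameters (Hubbard et al., 2016) let the data choose the estimand. Spiess and Syrgkanis (2021) look for subgroups with a significant average effect. Reeve et al. (2023) and Bonvini et al. (2023) give minimax rates for selecting superlevel sets of a regression function or a conditional effect. Our task asks only that an average of $g$ be near zero, and Table 1 shows that this remains possible below the estimation rate $n^{-\gamma}$.

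**Techniques.** Our procedure combines the approachability strategy of Blackwell (1956) with martingale inference in the style of Luedtke and van der Laan (2016). The lower bounds use standard priors built from disjoint bumps (Tsybakov, 2009), but the target is now chosen after seeing the data. We handle this by a posterior argument (Lemma B.3). The rate $(n\log n)^{-s/(2s+1)}$ is known from the different problem of estimating an $L_1$ norm (Lepski et al., 1999; Han et al., 2020), where the logarithm comes from polynomial approximation.

## 2 Inference for a data-chosen population

### 2.1 Problem setup and notation

We observe $n$ independent copies of $(Y,A,X)$, where $A\in\{0,1\}$ and $Y=Y(A)$. Fix $K\ge2$ distinct adjustment sets $S_1,\dots,S_K$ with nonempty intersection. Write $V$ for the covariates in the intersection and $Z$ for the others. The set $S_k$ is *valid* if $Y(a)\perp A\mid X_{S_k}$ for $a=0,1$. Let
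$$e_k=P(A=1\mid X_{S_k}),\qquad \Omega_k=\frac{A}{e_k}-\frac{1-A}{1-e_k},\qquad m_k(V)=E[\Omega_kY\mid V].$$
If $S_k$ is valid, then $m_k(V)=E[Y(1)-Y(0)\mid V]$. The disagreement is $g=(m_1-m_2,\dots,m_1-m_K)^\top$. Fix constants $\alpha,\xi,c_0\in(0,1/2)$, $s,L>0$ and $f_0\ge1$.

**Assumption 1.** At least one candidate is valid, $|Y(a)|\le1$ for $a=0,1$, and $\xi\le e_k\le1-\xi$ for all $k$.

**Assumption 2** (Heterogeneity at level $\zeta\ge0$). For every unit vector $v\in\mathbb R^{K-1}$, we have $P(v^\top g(V)\ge\zeta)\ge c_0$.

**Assumption 3.** The vector $V$ has a density on $[0,1]^d$ with values in $[1/f_0,f_0]$. Each $m_k$ has derivatives up to order $\lceil s\rceil-1$ bounded by $L$, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant $L$.

Assumption 2 is the condition in GR's Appendix B.3, except that $\zeta$ may depend on $n$ and may vanish.

### 2.2 The optimal width

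For a weight function $w(V)\ge0$ with $0<E_Pw<\infty$, define
$$\tau_P(w)=\frac{E_P[w\,(Y(1)-Y(0))]}{E_Pw},\qquad \mathrm{KL}_P(w)=E_P\Big[\frac{w}{E_Pw}\log\frac{w}{E_Pw}\Big].$$
When $w$ is random, $E_P$ integrates over a fresh observation. As in GR (Section 4.1), weights depend only on $V$, which preserves the validity of each candidate.

A *procedure* receives the sample, an independent random seed and the propensity scores. It returns a weight function $\hat w$ and an interval $I$. Let $W_n(\zeta,\kappa)$ be the infimum of those $\ell$ for which some procedure satisfies
$$P\big\{\tau_P(\hat w)\in I,\ \ |I|\le\ell,\ \ \mathrm{KL}_P(\hat w)\le\kappa\big\}\ge1-\alpha\tag{1}$$
for every $P$ obeying Assumptions 1–3. The choice $\kappa=\infty$ leaves the population unrestricted. By Markov's inequality, lower bounds on $W_n(\zeta,\infty)$ also apply, up to a constant, to the worst-case expected length of intervals with any fixed coverage above $1-\alpha$.

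Every law in this class can be reconciled exactly, even at $\zeta=0$. Indeed, the set $\{E_P[wg]:0\le w\le1/c_0,\ E_Pw=1\}$ is compact and convex. By Assumption 2 it meets every closed halfspace through the origin, so it contains the origin. An analyst who knew $g$ could therefore attain root-$n$ width with $\kappa=\log(1/c_0)$. Our lower bounds measure the cost of having to find such a population.

## 3 Theory for the optimal width

### 3.1 Smooth conditional contrasts

Set
$$\gamma=\frac{s}{2s+d},\qquad H=\frac1{n\zeta^{1/\gamma}}\in(0,\infty].$$
Throughout, $c$ and $C$ are positive constants that may change between occurrences. In the next two theorems they depend, as do $\zeta_0>0$ and $n_0$, only on the candidate sets and on $(\alpha,\xi,c_0,s,d,L,f_0)$.

**Theorem 3.1** (Unrestricted populations). *For $n\ge n_0$ and $0\le\zeta\le\zeta_0$,*
$$c\min\Big\{\frac{e^{cH}}{\sqrt n},\,(n\log n)^{-\gamma}\Big\}\le W_n(\zeta,\infty)\le C\min\Big\{\frac{e^{CH}}{\sqrt n},\,(n\log n)^{-\gamma}\Big\}.$$

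Since $\gamma<1/2$, the optimal width is $O(n^{-1/2})$ exactly when $H$ is bounded. The next result describes how far the population has to move.

**Theorem 3.2** (A budget on the population shift). *Let $n\ge n_0$, $0\le\zeta\le\zeta_0$ and $C\le\kappa\le\log n$.*

*(i) If $H\le c\kappa$, then $c\,e^{cH}/\sqrt n\le W_n(\zeta,\kappa)\le Ce^{CH}/\sqrt n$.*

*(ii) If $H\ge C\kappa$, then $c(n\kappa)^{-\gamma}\le W_n(\zeta,\kappa)\le C(n\kappa)^{-\gamma}$. This upper bound holds for every $H$.*

In case (ii), multiplying the budget by a factor has the same effect on the rate as multiplying the sample size by that factor. For a fixed budget, a constant-factor change in $\zeta$ moves the optimal width from $n^{-1/2}$ to $n^{-\gamma}$. The lower bounds in both theorems hold even when $Y$ is binary and the law of $(A,X)$ is known.

### 3.2 The exact exponent for many strata

The constants in the exponents above do not match. For discrete shared covariates we can determine the constant.

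Let $K=2$ and replace Assumption 3 by the following design. The variable $V$ is uniform on $\{1,\dots,M\}$ and independent of $(A,Z)$. The law of $(A,Z)$ is fixed and known, satisfies overlap, and has $\sigma^2:=E(\Omega_1-\Omega_2)^2>0$. Define $W_n^{\rm str}(\zeta)$ by (1) with $\kappa=\infty$, over all laws with this design that satisfy Assumptions 1 and 2.

The function
$$\chi(t)=c_0\max_{y\ge1}ye^{-ty}+\frac{1-2c_0}{et}-c_0e^t,\qquad t>0,$$
decreases strictly and continuously from $+\infty$ to $-\infty$. Let $\omega$ be its zero. For $c_0\ge1/(1+e^2)$ it solves $\omega e^{\omega+1}=(1-c_0)/c_0$. For example, $\omega\approx0.60$ when $c_0=1/4$.

**Theorem 3.3** (Exact exponent). *Suppose that $n^{\epsilon}\le M\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, and that $H_{\rm str}:=\sigma^2M/(n\zeta^2)\to\infty$. Then*
$$\log\big(\sqrt n\,W_n^{\rm str}(\zeta)\big)=(1+o(1))\min\Big\{\frac{\omega^2H_{\rm str}}4,\ \frac{\log M}2\Big\}.$$

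The constant has a direct meaning in GR's construction. Their weights are proportional to $e^{\lambda^*g}$, where $E[ge^{\lambda^*g}]=0$. The number $\chi(t)$ is the maximum of $E[Ue^{-tU}]$ over laws with $P(U\le-1)\ge c_0$ and $P(U\ge1)\ge c_0$. Hence $\omega/\zeta$ is the largest value of $|\lambda^*|$ that Assumption 2 permits.

### 3.3 A procedure that attains the bounds

We work with scores $\Gamma_1,\dots,\Gamma_K$, which are functions of one observation satisfying
$$|\Gamma_k|\le\bar\Gamma,\qquad |E[\Gamma_k\mid V]-m_k(V)|\le\rho\quad\text{a.s.}\tag{2}$$
With known propensity scores, take $\Gamma_k=\Omega_kY$, $\bar\Gamma=1/\xi$ and $\rho=0$. Constants may now also depend on $\bar\Gamma$. Put $G=(\Gamma_1-\Gamma_2,\dots,\Gamma_1-\Gamma_K)^\top$. Let $\mathcal N$ be a $1/n$-net of the unit sphere in $\mathbb R^{K-1}$ with at most $(3n)^{K-1}$ points.

> **Algorithm 1 (Sequential trimming).**
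>
> **Input:** $N\le n$ observations, and functions $w_v\ge0$ for $v\in\mathcal N$, built from independent data, with $0<E_Pw_v^2\le1$.
>
> 1. Set $Q_0=0$. For $t=1,\dots,N$, let $v_t\in\mathcal N$ be closest to $-Q_{t-1}/\|Q_{t-1}\|$, or arbitrary if $Q_{t-1}=0$. Set $J_t=w_{v_t}(V_t)$ and $Q_t=Q_{t-1}+J_tG_t$.
> 2. With $\bar J=\sum_tJ_t$, compute $\hat\tau_k=\sum_tJ_t\Gamma_{kt}/\bar J$ and $\varepsilon=\rho+4\bar\Gamma\sqrt{N/\alpha}\,/\bar J$.
> 3. Return $\hat w=N^{-1}\sum_tw_{v_t}$ and $I=[\min_k\hat\tau_k-\varepsilon,\ \max_k\hat\tau_k+\varepsilon]$, with $I=\mathbb R$ if $\bar J=0$.

When the $w_v$ are indicators, the algorithm keeps a unit if it belongs to the subgroup that opposes the disagreement accumulated so far.

**Proposition 3.4** (Coverage and width). *Under Assumption 1 and (2), the interval $I$ covers $\tau_P(\hat w)$ with probability at least $1-\alpha/2$. Suppose further that, for some $\beta\ge0$ and $\mu\ge4/\sqrt{\alpha N}$,*
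$$E_Pw_v\ge\mu\quad\text{and}\quad E_P[w_v(v^\top g+\beta)]\ge0\qquad\text{for all }v\in\mathcal N.\tag{3}$$
*Then, with probability at least $1-3\alpha/4$, the interval covers and $|I|\le C\{\beta+\rho+1/(\mu\sqrt N)\}$.*

It remains to find subgroups satisfying (3). We keep the points where a local estimate of $v^\top g$ is about $u$ standard errors above zero. Applied directly, this rule would favor regions with high noise. We prevent this by first rounding the local estimates to random signs, whose law depends only on their mean.

**Lemma 3.5** (Subgroups from extreme estimates). *There are constants $u_0,c_1,C_1$ with the following property. Suppose that Assumptions 2 and 3 and condition (2) hold, with $\rho\le n^{-1/2}$, and let $u_0^2\le u^2\le c_1\log n$. From $\lfloor n/2\rfloor$ observations one can construct sets $R_v$ whose indicators satisfy (3) with*
$$\mu=e^{-21u^2},\qquad\beta=\big(C_1(nu^2)^{-\gamma}-\zeta\big)_+,$$
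*with probability tending to one uniformly in $P$, $\zeta$ and $u$.*

## 4 Additional technical results

### 4.1 The fixed KL target

GR's estimand $\bar\tau^{\mathtt R}$ is the ATE of the KL-closest population on which the candidates agree exactly. It is weakly identified when $\zeta$ is small, in the sense familiar from Gleser and Hwang (1987) and Dufour (1997).

**Proposition 4.1.** *Let $K=2$ and $0<\zeta\le\zeta_0$. Suppose that, under every law obeying Assumptions 1–3, an interval contains $\bar\tau^{\mathtt R}$ and has length at most $\ell$ with probability at least $1-\alpha$. Then $\ell\ge c\min\{1,1/(\zeta\sqrt n)\}$.*

Thus, for $n^{-\gamma}\le\zeta\ll1$, root-$n$ inference is possible for a learned population and impossible for the KL-closest one.

### 4.2 Estimated nuisance functions

Our proofs of the upper bounds in Theorems 3.1 and 3.2 use the propensity scores only through (2) with $\rho\le n^{-1/2}$. Consider augmented inverse probability weighted scores fitted on separate data, with bounded outcome regressions $\hat\mu_{ak}$ of $\mu_{ak}=E[Y\mid A=a,X_{S_k}]$ and with $\hat e_k\in[\xi,1-\xi]$. Their conditional bias is at most
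$$C\sum_{a=0}^1E\big[|\hat e_k-e_k|\,|\hat\mu_{ak}-\mu_{ak}|\ \big|\ V\big].$$
The usual product-rate condition therefore suffices, provided that it holds uniformly in $V$.

Smoothness can also be replaced by a black-box estimator of $g$. Suppose that $\zeta>0$ and $E_P\|\hat g-g\|\le c_0\zeta/8$, and let $R_v=\{v^\top\hat g\ge\zeta/2\}$. Markov's inequality gives $P(R_v)\ge3c_0/4$. Hence $E_P[1_{R_v}v^\top g]\ge3c_0\zeta/8-c_0\zeta/8>0$. Proposition 3.4 then gives width $O(\rho+n^{-1/2})$ with no fourth-root condition.

## 5 Discussion

In the smooth model, changing the population restores the parametric rate exactly when the heterogeneity is at least as large as the estimation error of $g$. Below that level, precision requires a population that is increasingly far from the original one.

Several limitations remain. The population returned by Algorithm 1 obeys a KL bound, but it need not be the closest reconciling population. For large $H$ it is small and fragmented, and may be of little scientific interest. Theorem 3.2 shows that a large shift is then unavoidable for near-parametric precision. The optimal tuning uses $s$, $\zeta$ and the model constants, although coverage does not depend on them. We have not treated weights that depend on covariates outside $V$, or nuisance estimators that miss the product rate. The exact exponent for Hölder classes is open.

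# Appendices

## A Main proofs

We use the following consequence of the data processing inequality. For laws $P_1,P_0$ and an event $\mathcal E$,
$$P_1(\mathcal E)\log\{1/P_0(\mathcal E)\}\le\mathrm{KL}(P_1\|P_0)+\log2.\tag{A.1}$$

### A.1 Proof of Proposition 3.4

Condition on the data used to build the $w_v$ and the scores.

**Coverage.** Let $S_k$ be valid. The direction $v_t$ depends only on the first $t-1$ observations. Hence
$$\sum_tJ_t\Gamma_{kt}-NE_P[\hat w\Gamma_k]\qquad\text{and}\qquad\bar J-NE_P\hat w$$
are sums of martingale differences, with variances at most $N\bar\Gamma^2$ and $N$. By Chebyshev's inequality, with probability at least $1-\alpha/2$ their absolute values are at most $2\bar\Gamma\sqrt{N/\alpha}$ and $2\sqrt{N/\alpha}$.

The ratio $\tilde\tau=E_P[\hat w\Gamma_k]/E_P\hat w$ satisfies $|\tilde\tau|\le\bar\Gamma$ and $|\tilde\tau-\tau_P(\hat w)|\le\rho$. On the event above, $\bar J|\hat\tau_k-\tilde\tau|\le4\bar\Gamma\sqrt{N/\alpha}$, so $I$ covers. Under (3), the same event gives $\bar J\ge N\mu/2$.

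**Width.** Let $\bar G=2\sqrt K\,\bar\Gamma$, which bounds $\|G\|$, and let $\beta'=\min\{\beta+2\sqrt K\rho,\bar G\}$. By (2) and (3), $E_P[w_v(v^\top G+\beta')]\ge0$ for all $v\in\mathcal N$.

Let $\Phi_t$ be the distance from $Q_t$ to the centered ball of radius $\beta'\sum_{i\le t}J_i$. Put $\mathbf e=Q_{t-1}/\|Q_{t-1}\|$, or $\mathbf e=-v_t$ if $Q_{t-1}=0$. The point $Q_{t-1}-\Phi_{t-1}\mathbf e+\beta'J_t\mathbf e$ lies in the ball at time $t$. Therefore
$$\Phi_t^2\le\|\Phi_{t-1}\mathbf e+J_t(G_t-\beta'\mathbf e)\|^2\le\Phi_{t-1}^2+2\Phi_{t-1}J_t(\mathbf e^\top G_t-\beta')+4\bar G^2J_t^2 .$$
Since $\|\mathbf e+v_t\|\le1/n$, the conditional mean of $J_t(\mathbf e^\top G_t-\beta')$ is at most $\bar G/n$. Also $E\Phi_{t-1}\le E\|Q_{t-1}\|\le n\bar G$. Summing over $t$ gives $E\Phi_N^2\le6N\bar G^2$. Thus $\Phi_N\le\bar G\sqrt{24N/\alpha}$ with probability at least $1-\alpha/4$. The claim follows from
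$$|I|\le2\|Q_N\|/\bar J+2\varepsilon\le2\beta'+2\Phi_N/\bar J+2\varepsilon.\qquad\square$$

### A.2 Proof of Lemma 3.5

**Construction.** Put $\delta=(nu^2)^{-\gamma}$. Divide $[0,1]^d$ into $M=h^{-d}$ cells of side $h=1/\lceil(nu^2)^{1/(2s+d)}\rceil$.

Fix interpolation nodes in $(0,1)^d$ that uniquely determine a polynomial of total degree at most $\lceil s\rceil-1$. By continuity of the interpolation determinant, there are disjoint small cubes around these nodes such that any choice of one point from each cube has uniformly bounded Lagrange polynomials. Place a rescaled copy of these cubes in each cell.

Let $r=\lfloor cnh^d\rfloor$ with $c$ small. By Chernoff's bound, every small cube contains at least $r$ observations with probability tending to one. Condition on the cube memberships, and assume that this event holds.

For $x$ in a cell and $i\le r$, interpolate $G$ at the $i$th observations of that cell's small cubes. Let $\Psi_i(x)$ be the value of the interpolant at $x$. These vectors are i.i.d. over $i$, independent across cells, and bounded in norm by a constant $\Lambda$. Interpolation reproduces Taylor polynomials, so
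$$\|E\Psi_i(x)-g(x)\|\le C(h^s+\rho)\le b,$$
where $b$ is a constant multiple of $\delta$. With independent uniform variables $\upsilon_i$ on $[-1,1]$, drawn afresh for each cell, set
$$R_v=\Big\{x:\ \sum_{i\le r}\operatorname{sign}\big(v^\top\Psi_i(x)-\Lambda\upsilon_i\big)\ge u\sqrt r\Big\}.$$

**Inclusion probabilities.** Let $T$ be a sum of $r$ independent signs with mean $y/\Lambda$, and let $F(y)=\Pr(T\ge u\sqrt r)$. The function $F$ is increasing, and $\Pr(x\in R_v)=F(v^\top E\Psi_1(x))$. Put
$$t=\frac{u\sqrt r}{2\Lambda}\asymp\frac1\delta,\qquad y_0=\frac{\Lambda u}{2\sqrt r}\asymp u^2\delta .$$
For $-\Lambda<y\le y_0$, differentiating the binomial probabilities gives
$$(\log F)'(y)=E\Big[\frac{T-ry/\Lambda}{\Lambda(1-y^2/\Lambda^2)}\ \Big|\ T\ge u\sqrt r\Big]\ge t.\tag{A.2}$$
Chebyshev's inequality gives $F(6y_0)\ge3/4$. For large $n$, the KL divergence from the law of the signs at $6y_0$ to their law at $-y_0$ is at most $(3.5u)^2/(1-u^2/4r)\le13u^2$. So (A.1) yields $F(-y_0)\ge e^{-20u^2}$ for $u\ge1$.

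Let $\Delta=2b+t^{-1}\log(8/c_0)$, so that $1/t\le\Delta\le C_1\delta$. Choose $u_0\ge1$ large enough that $\Delta\le y_0$. Set $z=\min(\zeta,\Delta)$ and $\pi=F(z-b)\ge e^{-20u^2}$. Define the scaled deficit
$$\psi(x)=t\,\big(z-\Delta-v^\top g(x)\big)_+ .$$
If $v^\top g(x)\ge z$, then $\Pr(x\in R_v)\ge\pi$. If $\psi(x)>0$, then (A.2) gives $\Pr(x\in R_v)\le(c_0\pi/8)e^{-\psi(x)}$.

**Concentration.** Let $\mathcal G=P(R_v\cap\{v^\top g\ge z\})$. Split $\int_{R_v}\psi\,dP=\mathcal L_1+\mathcal L_2$ according to whether $\psi\le\log^2n$ or not. Assumption 2 and the preceding bounds give
$$E\mathcal G\ge c_0\pi,\qquad E\mathcal L_1\le c_0\pi/8,\qquad E\mathcal L_2\le c_0\pi(\log^2n)e^{-\log^2n}.$$
Both $\mathcal G$ and $\mathcal L_1$ are sums of $M$ independent terms in $[0,f_0\log^2n/M]$. By Hoeffding's and Markov's inequalities, we have $\mathcal G\ge c_0\pi/2$ and $\mathcal L_1,\mathcal L_2\le c_0\pi/4$, except with probability
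$$2\exp(-cM\pi^2/\log^4n)+4(\log^2n)e^{-\log^2n}.$$
For $c_1$ small, $M\pi^2$ is at least a positive power of $n$. The failure probability is then smaller than any power of $n$, so we may take a union bound over $\mathcal N$. On the resulting event,
$$\int_{R_v}(v^\top g+\Delta-z)\,dP\ge\Delta\mathcal G-(\mathcal L_1+\mathcal L_2)/t\ge0 .$$
Finally, $\Delta-z\le(C_1\delta-\zeta)_+$, and $P(R_v)\ge c_0\pi/2\ge e^{-21u^2}$ once $u_0$ is large. $\square$

### A.3 Proof of Theorems 3.1 and 3.2

**Upper bounds.** Build the sets of Lemma 3.5 on one half of the sample, and run Algorithm 1 with $w_v=1_{R_v}$ on the other. Decrease $c_1$ so that $c_1\le1/21$ and $n^{21c_1-1/2}\le(n\log n)^{-\gamma}$ for large $n$. When (3) holds, $\hat w\le1$ and $E_P\hat w\ge\mu$. Thus, for large $n$ and with probability at least $1-\alpha$, the interval covers and
$$\mathrm{KL}_P(\hat w)\le21u^2,\qquad|I|\le C\big\{(C_1(nu^2)^{-\gamma}-\zeta)_++e^{21u^2}/\sqrt n\big\}.$$

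Let $u_0^2/c_1\le\kappa\le\log n$. The choice $u^2=c_1\kappa$ gives width $C(n\kappa)^{-\gamma}$. If $C_1^{1/\gamma}H\le c_1\kappa$, the choice $u^2=\max\{u_0^2,C_1^{1/\gamma}H\}$ removes the first term and gives width $Ce^{CH}/\sqrt n$. This proves the upper bounds in Theorem 3.2. For Theorem 3.1, take $\kappa=\log n$ and note that $e^{CH}/\sqrt n\ge1$ when $H>c\log n$ and $C$ is large.

**The prior.** We use the design of Lemma B.1. Let $\mathbf e$ be uniform on the unit sphere of $\mathbb R^{K-1}$, and set
$$\mathbf U=R_0(1+1\{\mathbf e_1>0\})\,\mathbf e .$$
For a large constant $R_0$, there is $c_0'>c_0$ with $\Pr(v^\top\mathbf U\ge1)\ge c_0'$ for all unit $v$. The first coordinate $U$ of $\mathbf U$ has mean $\bar u>0$. Fix a smooth function $\phi$ with values in $[0,1]$ and compact support in $(0,1)^d$, equal to one on a set of volume greater than $c_0/c_0'$.

Let $H'$ lie between a large constant $H_0$ and $\log^2n$. Use $M=h^{-d}$ cells of side $h=1/\lfloor(nH')^{1/(2s+d)}\rfloor$, and let $\phi_j$ be the rescaling of $\phi$ to cell $j$. Put $\delta=c_2(nH')^{-\gamma}\le c_2h^s$. Draw independent copies $\mathbf U_j$ of $\mathbf U$ and independent uniform variables $B_j$ on $[-1,1]$, and set
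$$m_1=\delta\sum_j\phi_jB_j,\qquad g=\delta\Big\{E\mathbf U+\sum_j\phi_j(\mathbf U_j-E\mathbf U)\Big\}.\tag{A.3}$$

For $c_2$ small, Assumption 3 always holds. Halfspaces form a Glivenko–Cantelli class, so Assumption 2 holds at level $\delta$ with probability tending to one. Moreover, $\delta\ge\zeta$ whenever $H'\le c_2^{1/\gamma}H$. By Lemma B.1, (A.3) defines a cell prior in the sense of Appendix B, with $\Theta_j=(B_j,\mathbf U_j)$ and $\nu=n\delta^2/M\asymp1/H'$.

**Few cells are informative.** Take $O_j$ from Lemma B.2. Let $D_j=e^{O_j}$ and $\mathcal J=\{j:O_j>\eta\}$. For a small constant $\eta$, the posterior mean of $U_j$ is at least $\bar u/2$ outside $\mathcal J$. Taking $\lambda\ge2$ to be a small multiple of $H'$ gives
$$E[D_j^21\{j\in\mathcal J\}]\le e^{-(\lambda-2)\eta}Ee^{\lambda O_j}\le Ce^{-cH'} .$$
We apply Lemma B.3, using $\delta/\sqrt M\asymp(nH')^{-1/2}$. For $H_0\le H'\le\min\{c_2^{1/\gamma}H,\log^2n\}$, every procedure satisfying (1) obeys
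$$\ell\ge c(nH')^{-\gamma}\qquad\text{or}\qquad\Big[\ \ell\ge c\,e^{cH'}/\sqrt n\ \text{ and }\ \kappa\ge cH'-C\ \Big].\tag{A.4}$$

For Theorem 3.2(ii), take $H'$ to be a large multiple of $\kappa$. This excludes the second alternative. For Theorem 3.1, take $H'=\min\{c_2^{1/\gamma}H,c^{-1}\log n\}$, with $c$ as in (A.4). This proves the lower bound when $c_2^{1/\gamma}H\ge H_0$.

**Bounded $H$.** It remains to prove $\ell\ge c/\sqrt n$. Fix a large constant number of cells and one realization of (A.3) that satisfies Assumption 2 at level $\delta$. Take its amplitude $\delta=\zeta_0$ small enough that Assumption 3 and the size restriction in Lemma B.1 hold with room to spare. Let $S_1$ be valid.

Now add $t=c/\sqrt n$ to every $m_k$. This leaves $g$ unchanged and adds $t$ to $\tau_P(w)$ for every $w$. The KL divergence between the two sample laws is at most $Cnt^2$. For $c$ small, their total variation distance is therefore below $1-2\alpha$. If $\ell<t$, the events in (1) under the two laws are disjoint, which is a contradiction.

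The lower bound in Theorem 3.2(i) follows from Theorem 3.1, since $H\le c\log n$ there. $\square$

### A.4 Proof of Theorem 3.3

Write $H=H_{\rm str}$ and $\Omega_-=\Omega_1-\Omega_2$. Constants may depend on the design and on the auxiliary numbers $t$ and $\eta$.

**Lower bound.** Fix $t\in(0,\omega)$. Let $U$ have masses $c_0',c_0',1-2c_0'$ at the points $-1$, $\max(1,1/t)$, $1/t$. Since $\chi(t)>0$, we have $E[Ue^{-tU}]>0$ for $c_0'>c_0$ close enough to $c_0$. The mean of an exponential tilt increases with the tilt. So there is $a>0$ with
$$E[Ue^{\lambda U}]/E[e^{\lambda U}]\ge2a\qquad\text{for all }\lambda\ge-t.\tag{A.5}$$

Set $H'=\min\{H,2\omega^{-2}\log M\}$ and $\delta^2=\sigma^2M/(nH')\ge\zeta^2$. Draw independent copies $U_j$ of $U$ and independent uniform variables $B_j'$ on $[-1,1]$. For a constant $\eta\in(0,1]$ chosen below, let $Y\in\{-1,1\}$ satisfy
$$E[Y\mid A,Z,V=j]=\delta\,(U_j\Omega_-/\sigma^2+\eta B_j'A).$$
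Because $E[A\Omega_k]=1$, we get $g(j)=\delta U_j$ and $m_1(j)=\delta B_j$, where $B_j=\eta B_j'+U_jE[\Omega_1\Omega_-]/\sigma^2$. Assumption 2 holds with probability tending to one. This is a cell prior with $\Theta_j=(U_j,B_j')$, $q=(\Omega_-/\sigma^2,\eta A)$ and $\nu=\sigma^2/H'$.

In the notation of Lemma B.2, let $O_j'=|T_{j2}|+C_0\delta^2N_j$. The posterior of $U_j$ is within a factor $e^{\pm2O_j'}$ of its prior tilted by $T_{j1}$. By (A.5), there is $\eta'>0$, not depending on $\eta$, such that the posterior mean of $U_j$ is at least $a$ outside
$$\mathcal J=\{j:\ |T_{j1}|>t\ \text{ or }\ O_j'>\eta'\}.$$
Chernoff's bound and (B.1), with $\lambda=tH'$ and $\lambda=\eta'H'/(\sigma\eta)^2$ respectively, give
$$\Pr(|T_{j1}|>t)\le e^{-(1-o(1))t^2H'/2},\qquad\Pr(O_j'>\eta')\le e^{-(1-o(1))\eta'^2H'/(2\sigma^2\eta^2)}.$$
Choose $\eta\le\eta'/(\sigma t)$, so that the first bound is also the order of $\Pr(j\in\mathcal J)$.

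The posterior density of $B_j$ is at most $D_j=e^{O_j}/\eta$. This is bounded outside $\mathcal J$, and each fixed moment of $D_j$ is bounded by Lemma B.2. Hölder's inequality with an arbitrarily large exponent now gives
$$E[D_j^21\{j\in\mathcal J\}]\le e^{-(1-o(1))t^2H'/2}.$$
Apply Lemma B.3 with $\phi_j=1\{V=j\}$ and $\bar u=a$. It yields
$$\sqrt n\,\ell\ge c(H')^{-1/2}\min\{\sqrt M,\ e^{(1-o(1))t^2H'/4}\}.$$
Since $\sqrt M\ge e^{\omega^2H'/4}$, we obtain $\log(\sqrt n\,\ell)\ge(1-o(1))t^2H'/4$. Letting $t\uparrow\omega$ proves the lower bound.

**A crude upper bound.** With probability tending to one, all stratum means $\hat m_k(j)$ of $\Omega_kY$ are within $\epsilon_n=C\sqrt{M\log n/n}$ of $m_k(j)$. Choose a probability vector $\hat p$ that minimizes $|\sum_jp_j(\hat m_1(j)-\hat m_2(j))|$. Some probability vector gives $g$ mean zero, so the minimum is at most $2\epsilon_n$. The interval $\sum_j\hat p_j\hat m_1(j)\pm3\epsilon_n$ then covers both candidate values. Hence
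$$\log(\sqrt nW_n^{\rm str})\le(1+o(1))\tfrac12\log M.\tag{A.6}$$

**The sharp upper bound.** Fix $t>\omega$ and $\eta\in(0,1/4)$. Put
$$r=\lfloor(1-2\eta)n/M\rfloor,\qquad u=\frac{t\sigma}{\zeta\sqrt r},\qquad\text{so that}\quad u^2=(1+o(1))\frac{t^2H}{1-2\eta}.$$
We show that $\log(\sqrt nW_n^{\rm str})\le(1+o(1))u^2/\{4(1-\eta)\}$. Together with (A.6), this proves the theorem on letting $t\downarrow\omega$ and $\eta\downarrow0$. By (A.6), we may assume that $u^2\le2(1-\eta)\log M$. Let $\bar\Phi$ be the standard normal tail and $\pi=\bar\Phi(u)$. Then $u\to\infty$ and $M\pi\to\infty$.

Reserve $N=\lceil\eta n\rceil$ observations for Algorithm 1. With probability tending to one, the rest include $r$ observations from every stratum. Replace each of their outcomes by a random sign $\tilde Y$ with conditional mean $Y$. In stratum $j$, the variable $\tilde Y\Omega_-$ has mean $g(j)$ and second moment exactly $\sigma^2$. For $v=\pm1$, let $R_v$ consist of the strata in which the sum of the $r$ values of $v\tilde Y\Omega_-$ is at least $u\sigma\sqrt r$.

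Write $y_j=vg(j)/\zeta$ and $F_j=\Pr(j\in R_v)$. Then $F_j$ is the probability that the centered sum is at least $\sigma\sqrt r(u-ty_j/u)$.

We use Cramér's theorem in the following form (Petrov, 1975, Chapter VIII; Chen et al., 2013). For a sum of $r$ i.i.d. centered variables that are uniformly bounded and have variance bounded below, the standardized upper tail equals $\bar\Phi(z)\{1+O((1+z^3)/\sqrt r)\}$ uniformly for $0\le z\le r^{1/6}$. For $|y_j|\le\log^2n$, our variance is $\sigma^2\{1-O(\log^4n/r)\}$. Therefore, uniformly in $j$:

- If $1\le y_j\le\log^2n$, then $F_j\ge(1-o(1))\bar\Phi(u-t/u)=(1-o(1))\pi e^t$.
- If $y_j>\log^2n$, then $F_j\ge1/2\ge\pi e^t$ by Chebyshev's inequality.
- If $-\log^2n\le y_j<0$, then $F_j\le(1+o(1))\bar\Phi(u+t|y_j|/u)\le(1+o(1))\pi e^{-t|y_j|}$.
- If $y_j<-\log^2n$, then $F_j\le e^{-c\log^3n}$ by Hoeffding's inequality. Since $|y_j|\le n$, this gives $y_j^2F_j=o(\pi)$.

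Let $\Xi=M^{-1}\sum_{j\in R_v}\min(y_j,1)$. At least $c_0M$ strata have $y_j\ge1$, and at least $c_0M$ have $y_j\le-1$. The four bounds therefore give
$$E\Xi\ge\pi\{-\chi(t)-o(1)\}\ge c\pi,\qquad\operatorname{Var}\Xi\le(E\Xi+C\pi)/M .$$
By Chebyshev's inequality, $\Xi\ge c\pi$ for both values of $v$ with probability tending to one. On this event, $P(R_v)\ge c\pi$ and $E_P[1_{R_v}vg]\ge0$.

Apply Proposition 3.4 with the known functions $w_v=1_{R_v}/\sqrt{P(R_v)}$, with $\mu=\sqrt{c\pi}$ and $\beta=\rho=0$. It gives $W_n^{\rm str}\le C/\sqrt{n\pi}$. Since $\log(1/\pi)=(1+o(1))u^2/2$, the proof is complete. $\square$

### A.5 Proof of Proposition 4.1

Use the design of Lemma B.1. Let $\psi$ be the first coordinate of $V$, rescaled to be uniform on $[-1,1]$. Put $b_0=1/2-c_0$. For $b\in[0,b_0]$ and a small constant $c_3$, take
$$m_1=c_3\psi,\qquad g=\zeta(\psi-b)/b_0 .$$
Assumptions 1–3 hold if $\zeta_0$ is small. Under any population on which $g$ has mean zero, $\psi$ has mean $b$. Hence $\bar\tau^{\mathtt R}=c_3b$.

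The sample laws at $0$ and $b$ have KL divergence at most $Cn\zeta^2b^2$. For $b=\min\{b_0,c/(\zeta\sqrt n)\}$, their total variation distance is below $1-2\alpha$. The two success events therefore intersect, which forces $\ell\ge c_3b$. $\square$

## B Supporting results

**Lemma B.1** (Realizing arbitrary contrasts). *For any distinct $S_1,\dots,S_K$, there are a law of $(A,X)$ satisfying overlap, with $V$ uniform on $[0,1]^d$, and a bounded function $\tilde q(A,Z)\in\mathbb R^K$ with the following property. For every measurable $m:[0,1]^d\to\mathbb R^K$ with $\sup\|m\|\le c$, the model*
$$Y\in\{-1,1\},\qquad E[Y\mid A,X]=\tilde q^\top m(V)\in[-1/2,1/2]$$
*has conditional contrasts $m_1,\dots,m_K$. Moreover, any observed law with overlap is compatible with the validity of any one chosen candidate.*

*Proof.* Let $A$ be a fair coin. Given $A$, let the coordinates of $Z$ be independent signs with mean $b(2A-1)$. Let $V$ be independent of $(A,Z)$. Overlap holds for small $b>0$. On $\{A=1\}$,
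$$\Omega_k=1+\prod_l\frac{1-bZ_l}{1+bZ_l},$$
where $l$ ranges over the non-shared indices in $S_k$.

Products over distinct index sets, including the empty product, are linearly independent. So in a vanishing linear combination of the $\Omega_k$, every candidate with a nonempty index set has coefficient zero. At most one candidate remains, and its coefficient must also vanish. Thus $\Sigma=E[\Omega\Omega^\top]$ is invertible, and $\tilde q=\Sigma^{-1}\Omega$ gives $E[\Omega Y\mid V]=m(V)$.

The last claim is the construction in GR (Section 4.1). Given $A=a$, draw the unobserved outcome $Y(1-a)$ from the law of $Y$ given $A=1-a$ and $X_{S_k}$. $\square$

A *cell prior* is the following experiment. The law of $(A,X)$ is known, and the range of $V$ is divided into $M$ cells of equal probability. The outcome lies in $\{-1,1\}$, and on cell $j$,
$$E[Y\mid A,X]=\delta(q_0+q^\top\Theta_j).$$
Here $q_0$ and $q$ are known functions of $(A,X)$ bounded by a constant, the $\Theta_j$ are i.i.d. from a fixed law with bounded support, and $\delta\le n^{-c}$. Write $\nu=n\delta^2/M$. Let $N_j$ be the number of observations in cell $j$, and let $T_j=\delta\sum_iY_iq_i$, summed over those observations.

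**Lemma B.2** (The posterior). *Under a cell prior and for large $n$, the $\Theta_j$ are independent given the data. The posterior density of $\Theta_j$ relative to its prior is proportional to $\exp\{\theta^\top T_j+\mathrm{rem}_j(\theta)\}$, where $|\mathrm{rem}_j|\le C_0\delta^2N_j$. For each fixed $\theta$, uniformly in $0\le\lambda\le\log^3n$,*
$$\log Ee^{\lambda(\theta^\top T_j+C_0\delta^2N_j)}\le\nu\Big[C\lambda+\frac{\lambda^2}2\big\{E[(\theta^\top q)^2\mid\text{cell }j]+o(1)\big\}\Big].\tag{B.1}$$
*In particular, the relative density lies in $[e^{-O_j},e^{O_j}]$ for $O_j=C(\|T_j\|_\infty+C_0\delta^2N_j)$, and $Ee^{\lambda O_j}\le Ce^{C\nu\lambda^2}$ for $1\le\lambda\le\log^2n$.*

*Proof.* The likelihood factorizes over cells, with factors $\prod_i\{1+\delta Y_i(q_{0i}+q_i^\top\theta)\}$. The first two claims follow from $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$.

Given the parameters, $\theta^\top T_j+C_0\delta^2N_j$ is a sum of $n$ i.i.d. terms. Each term is bounded by $C\delta$ and has mean at most $C\delta^2/M$. Its second moment is at most $(\delta^2/M)\{E[(\theta^\top q)^2\mid\text{cell }j]+C\delta\}$. Now (B.1) follows from $e^z\le1+z+z^2e^{|z|}/2$ and $\lambda\delta\to0$. Summing (B.1), after exponentiation, over the signed coordinate vectors $\theta$ gives the last claim. $\square$

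**Lemma B.3** (Disagreement or concentrated weights). *Consider a cell prior that gives probability at least $1/2$ to observed laws in the class. Suppose that*
$$m_1=\delta\sum_j\phi_jB_j,\qquad m_1-m_2=\delta\Big\{\bar u+\sum_j\phi_j(U_j-\bar u)\Big\},$$
*where $\phi_j$ takes values in $[0,1]$ and vanishes outside cell $j$, the pair $(B_j,U_j)$ is a function of $\Theta_j$, and $|U_j|\le R$. Let the statistic $D_j\ge1$ bound the posterior Lebesgue density of $B_j$. Let $\mathcal J$ be a data-dependent set such that, for constants $D$ and $0<a\le\bar u\le R$,*
$$D_j\le D\ \text{ and }\ E[U_j\mid\text{data}]\ge a\quad\text{for }j\notin\mathcal J,\qquad E\sum_{j\in\mathcal J}D_j^2\le M\varrho .$$
*Then every procedure satisfying (1) obeys*
$$\ell\ge c\delta\qquad\text{or}\qquad\Big[\ \ell\ge\frac{c\delta}{\sqrt{M\varrho}}\ \text{ and }\ \kappa\ge c\log(1/\varrho)-C\ \Big],$$
*where $c$ and $C$ depend only on $(\alpha,a,D,R)$.*

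*Proof.* Normalize $\hat w$ to have mean one. Let $\mathcal E$ be the event that $|I|\le\ell$, that $\mathrm{KL}_P(\hat w)\le\kappa$, and that $I$ contains both $E_P[\hat wm_1]$ and $E_P[\hat wm_2]$. By Lemma B.1, either candidate may be the valid one. So $\mathcal E$ has probability at least $1-2\alpha$ under each observed law in the class. Under the prior it has probability at least $2p$, where $p=(1-2\alpha)/4$.

By Markov's inequality,
$$\sum_{j\in\mathcal J}D_j^2\le2M\varrho/p\tag{B.2}$$
with probability at least $1-p/2$. Hence there is a realization of the data and seed for which (B.2) holds and $\mathcal E$ has posterior probability at least $p$. Fix this realization. The weight $\hat w$ and the interval $I$ are now deterministic, with $|I|\le\ell$ and $\mathrm{KL}_P(\hat w)\le\kappa$. Put
$$a_j=E_P[\hat w\phi_j],\qquad a_{\mathcal J}=\sum_{j\in\mathcal J}a_j,\qquad\mathcal S^2=\sum_ja_j^2/D_j^2 .$$
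Note that $a_j\ge0$ and $\sum_ja_j\le1$.

*Uncertainty about the effect.* We use Theorem 1.2 of Rudelson and Vershynin (2015), which rests on results of Rogozin and Ball. It states that if independent real variables have densities at most $1$, then any linear combination with a coefficient vector of unit Euclidean norm has density at most $\sqrt2$. Apply this to the variables $D_jB_j$. If $\mathcal S>0$, the posterior density of $E_P[\hat wm_1]=\delta\sum_ja_jB_j$ is at most $\sqrt2/(\delta\mathcal S)$. Since $I$ contains this variable with posterior probability at least $p$,
$$\ell\ge p\,\delta\mathcal S/\sqrt2.\tag{B.3}$$
This also holds trivially if $\mathcal S=0$.

*Remaining disagreement.* We may assume that $\ell<a\delta/2$, since otherwise the first alternative holds. The hypotheses give
$$\delta^{-1}E_P[\hat w(m_1-m_2)]\ge a-2Ra_{\mathcal J}+\sum_{j\notin\mathcal J}a_j\big(U_j-E[U_j\mid\text{data}]\big).$$
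On $\mathcal E$, the left side is below $a/2$. The final sum has posterior mean zero and variance at most $R^2D^2\mathcal S^2$.

Suppose first that $a_{\mathcal J}\le a/(8R)$. The final sum is then below $-a/4$ on $\mathcal E$. Chebyshev's inequality gives $p\le16R^2D^2\mathcal S^2/a^2$, and (B.3) yields $\ell\ge c\delta$.

Suppose instead that $a_{\mathcal J}>a/(8R)$. The Cauchy–Schwarz inequality and (B.2) give $\mathcal S\ge a_{\mathcal J}/\sqrt{2M\varrho/p}$, so (B.3) yields $\ell\ge c\delta/\sqrt{M\varrho}$. The cells in $\mathcal J$ have total probability at most $2\varrho/p$ in the original population and at least $a_{\mathcal J}$ in the reweighted one. By (A.1),
$$\kappa\ge\frac a{8R}\log\frac p{2\varrho}-\log2,$$
which is the second alternative. $\square$
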